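# Short proofs of Alleche's theorems on multivalued mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Keywords:** multivalued mixed variational inequality; cocoercive mapping; fixed point; asymptotic regularity.

**Abstract.** We give short, self-contained proofs of Alleche's two existence and approximation theorems for multivalued mixed variational inequalities in Euclidean space. The first concerns a closed, monotone, locally Lipschitzian mapping, under a strong monotonicity or strong convexity assumption and a smallness condition on the first step. The second concerns a mapping that is closed, bounded and projectively cocoercive near a given point, under a boundary condition. The main simplification is in the second theorem, where two inner product identities replace an induction of Goebel–Kirk type and the constraint set need not be compact. We also bound the residual of that iteration by $O(1/\sqrt n)$ and correct an index in one error estimate of the first theorem.

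## 1. Introduction

Throughout, $C\subset\mathbb R^m$ is nonempty, closed and convex, $\varphi:C\to\mathbb R$ is convex and subdifferentiable on $C$, and $F:\mathbb R^m\to2^{\mathbb R^m}$ is a multivalued mapping. The problem is to find $x^*\in C$ and $w^*\in F(x^*)$ such that

$$\langle w^*,y-x^*\rangle+\varphi(y)-\varphi(x^*)\ge0\qquad\forall y\in C.\tag{1.1}$$

We then call $x^*$ a solution.

Anh and Muu [2] treated (1.1) by fixed point iterations when $F$ has convex values and satisfies global conditions. Alleche [1] removed the convexity of the values and localized the conditions to a ball. His results are Theorem 3.3 of [1], for the Lipschitzian case, and Theorem 4.2 of [1], for the cocoercive case. We prove both, for the iterations used there.

The Lipschitzian case is a contraction argument in the manner of Nadler [11], which we only shorten. The difficulty lies in the cocoercive case, where one must show that the residual $d_n=z_n-x_n$ of an averaged iteration tends to zero. In [1] this is done by an induction on an inequality with two indices and exponential weights, the method of Ishikawa [8] and Goebel and Kirk [7].

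Our argument looks at one step at a time. Expanding a square shows that $\|d_n\|$ decreases to a limit $\ell$ and that $d_{n+1}-d_n\to0$. The increments of the bounded real sequence $\langle x_n,d_n\rangle$ then tend to a positive multiple of $\ell^2$, which forces $\ell=0$.

Sections 2–4 rely on no external fixed point theorem and on no lemma of [1]. Section 5 compares the argument with earlier ones.

## 2. Preliminaries and the fixed point equation

We write $B(x_0,r)$ and $\overline B(x_0,r)$ for the open and closed Euclidean balls, and $d_H$ for the Hausdorff distance. For $\eta\ge0$, the function $\varphi$ is *$\eta$-strongly convex* if

$$\varphi((1-t)x+ty)\le(1-t)\varphi(x)+t\varphi(y)-\tfrac\eta2t(1-t)\|x-y\|^2\qquad\forall x,y\in C,\ t\in[0,1].$$

On a set $M\subset C$, the mapping $F$ is:

- *closed* if $x_n\to x\in M$, $w_n\to w$ and $w_n\in F(x_n)$ imply $w\in F(x)$; its values on $M$ are then closed;
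- *$L$-Lipschitzian* if $d_H(F(x),F(x'))\le L\|x-x'\|$ for all $x,x'\in M$;
- *$\beta$-strongly monotone*, with $\beta\ge0$, if $\langle w-w',x-x'\rangle\ge\beta\|x-x'\|^2$ for all $x,x'\in M$, $w\in F(x)$ and $w'\in F(x')$.

The values $\eta=0$ and $\beta=0$ give ordinary convexity and monotonicity.

Fix $\alpha>0$. For $x,w\in\mathbb R^m$, put

$$h(x,w)=\operatorname*{argmin}_{y\in C}\Big\{\frac\alpha2\|y-x\|^2+\langle w,y-x\rangle+\varphi(y)\Big\}.$$

This is Moreau's proximal mapping [10], evaluated at $x-w/\alpha$. The following facts are classical.

**Lemma 2.1.** *Let $\varphi$ be $\eta$-strongly convex, with $\eta\ge0$.*

1. *The mapping $h$ is well defined and continuous, and*
$$(\alpha+\eta)\,\|h(x,w)-h(x',w')\|\le\|\alpha(x-x')-(w-w')\|.\tag{2.1}$$
2. *If $w\in F(x)$ and $h(x,w)=x$, then $x$ solves (1.1).*

**Proof.** Up to a constant, the function being minimized is

$$q_u(y)=\tfrac\alpha2\|y\|^2-\langle u,y\rangle+\varphi(y),\qquad u=\alpha x-w.$$

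At each point of $C$, the function $\varphi$ has an affine minorant that is exact at that point. Hence $q_u$ is lower semicontinuous and coercive on $C$, and it has a minimizer $p$. Apply the $(\alpha+\eta)$-strong convexity of $q_u$ to $q_u(p)\le q_u((1-t)p+ty)$, divide by $t$, and let $t\downarrow0$. This gives

$$q_u(y)-q_u(p)\ge\tfrac{\alpha+\eta}2\|y-p\|^2\qquad\forall y\in C,$$

so $p$ is unique. Let $p'$ minimize $q_{u'}$. Adding this inequality at $y=p'$ to its analogue for $q_{u'}$ at $y=p$ gives $\langle u-u',p-p'\rangle\ge(\alpha+\eta)\|p-p'\|^2$. The Cauchy–Schwarz inequality yields (2.1), and continuity follows.

If $h(x,w)=x$, compare $x$ with $x+t(y-x)$, where $y\in C$ and $0<t\le1$. By convexity,

$$0\le\tfrac\alpha2t^2\|y-x\|^2+t\langle w,y-x\rangle+t(\varphi(y)-\varphi(x)).$$

Divide by $t$ and let $t\downarrow0$. □

## 3. The locally Lipschitzian case

**Theorem 3.1.** *Let $x_0\in C$, $r>0$ and $U=C\cap B(x_0,r)$. Let $F$ be closed and $\beta$-strongly monotone on $C$, and $L$-Lipschitzian with nonempty values on $U$. Let $\varphi$ be $\eta$-strongly convex. Here $\beta,\eta\ge0$. Assume that*

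$$\delta=\frac{\sqrt{\alpha^2-2\alpha\beta+L^2}}{\alpha+\eta}\in[0,1)$$

*and that $\|h(x_0,w_0)-x_0\|<(1-\delta)r$ for some $w_0\in F(x_0)$. Then (1.1) has exactly one solution $x^*$.*

*Moreover, the iteration*

$$x_{n+1}=h(x_n,w_n),\qquad w_{n+1}\in F(x_{n+1})\ \text{ with }\ \|w_{n+1}-w_n\|\le L\|x_{n+1}-x_n\|$$

*is well defined and stays in $U$. It satisfies $x_n\to x^*$, $w_n\to w^*\in F(x^*)$ and, for all $n\ge0$,*

$$\|x_{n+2}-x_{n+1}\|\le\delta\|x_{n+1}-x_n\|,\qquad\|x_n-x^*\|\le\frac{\|x_{n+1}-x_n\|}{1-\delta},\qquad\|w_n-w^*\|\le\frac{L\delta^n}{1-\delta}\|x_1-x_0\|.$$

The two cases of [1, Theorem 3.3] are $\eta=0$ with $\alpha>L^2/(2\beta)$, and $\beta=0$ with $\alpha>(L^2-\eta^2)/(2\eta)$.

**Proof.** We have $x_0,x_1\in U$. As long as $x_n,x_{n+1}\in U$, a point of the closed set $F(x_{n+1})$ nearest to $w_n$ is an admissible $w_{n+1}$. For any admissible choice, squaring (2.1) gives

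$$(\alpha+\eta)^2\|x_{n+2}-x_{n+1}\|^2\le(\alpha^2-2\alpha\beta+L^2)\|x_{n+1}-x_n\|^2,$$

which is the first estimate. By induction, $\|x_{n+2}-x_0\|\le\|x_1-x_0\|/(1-\delta)<r$, so the iteration stays in $U$.

Summing geometric series shows that $(x_n)$ and $(w_n)$ converge, to $x^*\in C$ and $w^*$ say, and gives the other two estimates. Since $F$ is closed and $h$ is continuous, $w^*\in F(x^*)$ and $x^*=h(x^*,w^*)$. By Lemma 2.1, $x^*$ is a solution.

For uniqueness, let $(x,w)$ and $(x',w')$ satisfy (1.1). Take $y=(x+x')/2$ in both inequalities and add:

$$0\le-\tfrac12\langle w-w',x-x'\rangle+2\varphi(y)-\varphi(x)-\varphi(x')\le-\Big(\frac\beta2+\frac\eta4\Big)\|x-x'\|^2.$$

Since $\delta<1$ forces $\beta+\eta>0$, we get $x=x'$. □

**Remark 3.2.** In [1], the last estimate is printed with $\delta^{n+1}$ in place of $\delta^n$. This cannot hold for sequences starting at $x_0$. Take $C=\mathbb R$, $\varphi=0$, $F(x)=\{x\}$, $\alpha=\beta=L=1$, $x_0=1$ and $r=2$. Then $\delta=0$, $w_0=1$ and $w^*=0$, so the printed estimate at $n=0$ reads $1\le0$.

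The discrepancy is only one of indexing. By Theorem 3.1, the shifted sequences $(x_{n+1})$ and $(w_{n+1})$ satisfy all the printed estimates, with $\|x_1-x_0\|$ still denoting the first step.

## 4. The locally cocoercive case

In [1], $F$ is called *projectively $\gamma$-cocoercive* on $M$, where $\gamma>0$, if for all $x,x'\in M$ and $w\in F(x)$ there is $w'\in F(x')$ with

$$\|w-w'\|\le d_H(F(x),F(x'))\le\sqrt{\langle w-w',x-x'\rangle/\gamma}.$$

We need only the following consequence:

$$\forall x,x'\in M,\ \forall w\in F(x),\ \exists w'\in F(x'):\qquad\gamma\|w-w'\|^2\le\langle w-w',x-x'\rangle.\tag{4.1}$$

The next lemma is the key step.

**Lemma 4.1.** *Let $0<\lambda<1$. Let $(x_n)$ and $(z_n)$ be sequences in a real inner product space, with $(x_n)$ bounded, such that*

$$x_{n+1}=(1-\lambda)x_n+\lambda z_n,\qquad\|z_{n+1}-z_n\|\le\|x_{n+1}-x_n\|\qquad\forall n\ge0.$$

*Then $\|z_n-x_n\|$ is nonincreasing and tends to $0$.*

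**Proof.** Put $d_n=z_n-x_n$. Then $x_{n+1}-x_n=\lambda d_n$ and $z_{n+1}-z_n=d_{n+1}-(1-\lambda)d_n$. The hypothesis therefore reads $\|d_{n+1}-(1-\lambda)d_n\|^2\le\lambda^2\|d_n\|^2$. On expanding the squares, this is the same as

$$(1-\lambda)\|d_{n+1}-d_n\|^2\le\lambda\big(\|d_n\|^2-\|d_{n+1}\|^2\big).\tag{4.2}$$

So $\|d_n\|$ is nonincreasing, with a limit $\ell$, and $d_{n+1}-d_n\to0$. Consequently,

$$\langle x_{n+1},d_{n+1}\rangle-\langle x_n,d_n\rangle=\lambda\|d_n\|^2+\langle x_{n+1},d_{n+1}-d_n\rangle\longrightarrow\lambda\ell^2.$$

The real sequence $\langle x_n,d_n\rangle$ is bounded, so its increments cannot have a positive limit. Hence $\ell=0$. □

For $x_0\in C$ and $r>0$, let $K=C\cap\overline B(x_0,r)$, and let $f_r$ be the nearest point projection onto $\overline B(x_0,r)$. Thus $f_r$ fixes the ball, and

$$f_r(y)=x_0+\frac r{\|y-x_0\|}(y-x_0)\qquad\text{if }\|y-x_0\|>r.$$

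Since $C$ is convex, $f_r(C)\subset K$. Also, $f_r$ is nonexpansive: apply (2.1) with the ball in place of $C$, with $\varphi=0$ and with $w=w'=0$.

**Theorem 4.2.** *Let $F$ be closed on $K$, with nonempty values there and with $F(K)$ bounded. Suppose that (4.1) holds with $M=K$, as it does when $F$ is projectively $\gamma$-cocoercive on $K$. Let $\alpha\ge1/(2\gamma)$, and assume that*

$$x-x_0\ne\theta\,(h(x,w)-x_0)\quad\text{whenever }x\in C,\ \|x-x_0\|=r,\ w\in F(x),\ 0<\theta<1.\tag{4.3}$$

*Then (1.1) has a solution in $K$.*

*More precisely, take any $\lambda\in(0,1)$ and $w_0\in F(x_0)$, and define*

$$y_n=h(x_n,w_n),\qquad z_n=f_r(y_n),\qquad x_{n+1}=(1-\lambda)x_n+\lambda z_n,$$

*where $w_{n+1}$ is any point of $F(x_{n+1})$ with $\gamma\|w_{n+1}-w_n\|^2\le\langle w_{n+1}-w_n,x_{n+1}-x_n\rangle$. These sequences are well defined, with $y_n\in C$ and $x_n,z_n\in K$, and:*

1. *$(x_n)$ has a cluster point;*
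2. *each cluster point $x^*$ of $(x_n)$ solves (1.1) and is a cluster point of $(y_n)$ and $(z_n)$;*
3. *for each such $x^*$, the sequence $(w_n)$ has a cluster point $w^*\in F(x^*)$;*
4. *$\|y_{n+1}-y_n\|\le\|x_{n+1}-x_n\|$ for all $n$;*
5. *$\|x_n-z_n\|$ is nonincreasing;*
6. *$\|x_n-z_n\|\to0$.*

This contains [1, Theorem 4.2], in which $C$ is also assumed to be compact.

**Proof.** Since $K$ is convex and $f_r(C)\subset K$, the points $x_n$ and $z_n$ stay in $K$, and (4.1) supplies $w_{n+1}$. As $K$ is compact, assertion 1 holds.

Write $a=x_{n+1}-x_n$ and $b=w_{n+1}-w_n$. By (2.1) with $\eta=0$,

$$\alpha^2\|y_{n+1}-y_n\|^2\le\|\alpha a-b\|^2\le\alpha^2\|a\|^2-(2\alpha\gamma-1)\|b\|^2\le\alpha^2\|a\|^2.$$

This is assertion 4. Since $f_r$ is nonexpansive, $\|z_{n+1}-z_n\|\le\|x_{n+1}-x_n\|$, and Lemma 4.1 gives assertions 5 and 6.

Let $x^*$ be a cluster point of $(x_n)$. Since $F(K)$ is bounded, there is a subsequence along which $x_n\to x^*$ and $w_n\to w^*$. Closedness gives $w^*\in F(x^*)$, which is assertion 3. Along this subsequence, $y_n\to y^*:=h(x^*,w^*)$ and $z_n\to f_r(y^*)$. By assertion 6, $f_r(y^*)=x^*$.

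If $\|y^*-x_0\|>r$, this equation contradicts (4.3) with $\theta=r/\|y^*-x_0\|$. Hence $y^*=f_r(y^*)=x^*$, and Lemma 2.1 gives assertion 2. □

This completes the proofs of Alleche's theorems. The following supplement is not needed for them. It comes from the computation of Lemma 4.1, with $d_n/\|d_n\|^2$ in place of $d_n$.

**Proposition 4.3.** *In Lemma 4.1, suppose also that all $x_n$ and $z_n$ lie in $\overline B(x_0,r)$, as they do in Theorem 4.2. Then*

$$\|z_n-x_n\|\le r\,\frac{1+\sqrt{\kappa n}}{1+\lambda n}\qquad\forall n\ge0,\qquad\text{where }\kappa=\frac\lambda{1-\lambda}.$$

**Proof.** Translate so that $x_0=0$. We may assume $d_n\ne0$, and then $v_j=d_j/\|d_j\|^2$ is defined for all $j\le n$. By (4.2), for $1\le j\le n$,

$$\|v_j-v_{j-1}\|^2=\frac{\|d_j-d_{j-1}\|^2}{\|d_j\|^2\|d_{j-1}\|^2}\le\kappa\big(\|v_j\|^2-\|v_{j-1}\|^2\big).$$

Summing and using the Cauchy–Schwarz inequality gives $\sum_{j=1}^n\|v_j-v_{j-1}\|\le\sqrt{\kappa n}\,\|v_n\|$.

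Next, sum the identities $\langle x_j,v_j\rangle-\langle x_{j-1},v_{j-1}\rangle=\lambda+\langle x_j,v_j-v_{j-1}\rangle$ and add $\langle d_n,v_n\rangle=1$. We obtain

$$1+\lambda n=\langle z_n,v_n\rangle-\sum_{j=1}^n\langle x_j,v_j-v_{j-1}\rangle\le r\big(1+\sqrt{\kappa n}\big)\|v_n\|.$$

Since $\|v_n\|=1/\|d_n\|$, the estimate follows. □

## 5. Discussion and conclusion

The iterations, the radial retraction and the boundary condition are those of [1], which builds on [2]. The statement of Lemma 4.1 is also known, and holds in every normed space [7, 8]. Our contribution to Theorem 4.2 is the proof of that lemma in the Euclidean setting, together with the use of the single estimate (2.1) throughout. In particular, (2.1) makes optimality conditions with subgradients and separate semicontinuity arguments in the limit unnecessary.

Inequality (4.2) is the usual inequality for averaged mappings [4], written for consecutive iterates. The closest earlier reasoning is that of Bruck and Reich [5] and Baillon, Bruck and Reich [3] for single-valued mappings. They relate the limiting length of one step to the displacement over $k$ steps, for every $k$. We replace that comparison by the increment of the single quantity $\langle x_n,d_n\rangle$. Pairing position with velocity in this way is the device behind the virial theorem of mechanics.

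The familiar Hilbert space proof of asymptotic regularity, as in [6, Proposition 11], does not apply here. It starts from a fixed point and compares every iterate with it. In Theorem 4.2, the existence of a fixed point is part of the conclusion, and $w_{n+1}$ is matched only with $w_n$, so that only consecutive iterates can be compared.

For the same reason, Proposition 4.3 is not a direct application of the $O(1/\sqrt n)$ bound of Cominetti, Soto and Vaisman [6], whose proof compares all pairs of iterates. Kohlenbach and Leuştean [9] obtained iteration bounds under a directional form of nonexpansiveness in much more general spaces, but those bounds are exponential in the inverse of the tolerance. We have not found the proof of Lemma 4.1 given here, or the estimate of Proposition 4.3, in the literature.
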